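# EXACT RATIONAL TESTS FOR $M$-TENSORS, DIAGONAL STABILITY AND SEMIDEFINITE FEASIBILITY HAVE SUPERPOLYNOMIAL COST IF FACTORING IS HARD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Nonsingular $M$-matrices can be recognized exactly with $O(n^3)$ elementary operations (the four arithmetic operations and comparisons, without root extraction). It is proved that no number of such operations polynomial in the dimension suffices to recognize nonsingular $M$-tensors of order at least three, diagonally stable matrices or feasible semidefinite programs, provided that circuits of polynomial size cannot factor products of two random primes. The same assumption therefore implies $\mathrm{P}\neq\mathrm{NP}$ over the ordered field of real numbers. Under the $\tau$-conjecture of Shub and Smale, the cost of the three tests is exponential.

## 1. INTRODUCTION AND BASIC NOTATIONS

A square real matrix is a $Z$-matrix when none of its off-diagonal entries is positive. A $Z$-matrix $M$ is a nonsingular $M$-matrix when $Mx>0$ for some vector $x>0$, where inequalities between vectors are componentwise. The equivalent conditions in Theorem 2.3 of Chapter 6 of [5] include the existence of a positive diagonal matrix $D$ with $DM+M^TD$ positive definite, and the positivity of the leading principal minors. Thus the search for $x$ or $D$ can be replaced by inspecting the signs of quantities that are easy to compute. The test of Peña [14] does this with $O(n^3)$ elementary operations, whatever the entries, and with growth factor at most $n-1$. Faster methods are available for weakly diagonally dominant matrices [3], or when a tolerance and a dependence on the conditioning are allowed [1].

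The conditions involving $x$ and $D$ also define larger classes. A real tensor $\mathcal M=(m_{i_1\dots i_m})$ of order $m$ is a $Z$-tensor if its entries other than the $m_{i\dots i}$ are nonpositive. Let
$$(\mathcal Mx^{m-1})_i:=\sum_{i_2,\dots,i_m}m_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}.$$
A $Z$-tensor is a *nonsingular $M$-tensor* if $\mathcal Mx^{m-1}>0$ for some $x>0$; this is equivalent to the usual definition by the spectral radius [11]. An arbitrary real matrix $A$ is *diagonally stable* if $DA+A^TD$ is positive definite for some positive diagonal $D$. Explicit conditions are known for small orders (see [9]). Diagonal stability is in turn a linear matrix inequality. Ramana [16] proved that the feasibility of such inequalities belongs to $\mathrm{NP}\cap\mathrm{coNP}$ in the real number model of [6], but the known bounds for the cost of an exact test are exponential (see [15]).

This paper gives a conditional negative answer to the question of whether these problems have tests like that of [14]. In Section 2 we show that an exact test for any of them must evaluate a polynomial that, after a substitution, vanishes at all the subset sums of $n$ variables. In Section 3 we deduce that a test of polynomial cost would give small circuits for factoring. The conclusion also applies to characterizations by any number of inequalities, as long as each one is cheap to evaluate. So, if factoring is hard, these classes have no analogue of the principal minors. In Section 4 we consider tests with a small backward error and tests for dense tensors.

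Shub and Smale [18] proved that either of their hypotheses (S) and (T), stated below, implies $\mathrm{P}\ne\mathrm{NP}$ over the complex numbers, where only equalities can be checked. They used the problem of deciding if a number belongs to $\{1,\dots,k\}$, which bisection solves quickly over the reals. Lipton [13] related the evaluation of polynomials with many rational roots to factoring on average. Over the reals, Bürgisser [7] separated polynomial time from parallel polynomial time under an algebraic hypothesis on the permanent. As far as we know, neither a superpolynomial bound for semidefinite feasibility nor $\mathrm P_{\mathbf R}\ne\mathrm{NP}_{\mathbf R}$ had been derived from (S), from (T) or from the hardness of factoring. A direct simulation of a real machine by an ordinary one does not give these results, since no efficient way of simulating its comparisons is known [2]. Our device is to use an irrational boundary. Comparisons cannot separate it from its algebraic conjugates, and a rational substitution turns these conjugates into $2^n$ hyperplanes.

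Two restrictions are essential in our proofs of these bounds. The cost is measured in terms of the dimension alone, and root extraction is not an elementary operation. Both conventions are those of [14], of [6] and of Smale's ninth problem on linear programming [19].

Let $\Gamma$ be a finite set of real constants, the same for all dimensions. A *program* is a sequence of additions, subtractions and multiplications whose operands are $1$, elements of $\Gamma$, variables or earlier results. We denote by $\tau_\Gamma(f)$ the least length of a program computing a polynomial $f$, and we write $\tau(f)$ when $\Gamma$ is empty. The following facts will be used repeatedly.

- $\deg f\le2^{\tau_\Gamma(f)}$.
- The absolute values of the coefficients of an integer polynomial $f$ have sum at most $2^{2^{\tau(f)}}$.
- $\tau(u)\le2j$ for every integer $u$ with $1\le u\le2^j$.
- A nonzero polynomial of degree $d$ in $v$ variables over a field vanishes on at most a proportion $d/|E|$ of a finite grid $E^v$ (see [17]).

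Given $\mathcal C\subseteq\mathcal U\subseteq\mathbf R^v$, we say that $\mathcal C$ has a *criterion of cost $T$* in $\mathcal U$ if the following holds: whenever every polynomial $f$ with $\tau_\Gamma(f)\le T$ has the same sign at two rational points of $\mathcal U$, either both points or neither belong to $\mathcal C$.

A test that is correct on rational data and uses at most $T$ elementary operations gives a criterion of cost $4T$. Indeed, write each computed quantity, and the difference involved in each comparison, as a quotient of two polynomials. Each step then needs at most four operations without division, and two inputs giving the same signs follow the same branches. This argument also applies to tests that guess bits, and to tests that toss coins and are right with probability greater than $1/2$. A criterion can be much cheaper than any known test. For instance, minors give criteria of polynomial cost for $P$-matrices and for the feasibility of linear inequalities.

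Our lower bounds assume one of the following unproved hypotheses.

**(F)** *Hardness of factoring.* For every $c$ and all sufficiently large $j$, no Boolean circuit of size $j^c$ finds a prime factor of $pq$ with probability at least $1/4$, when $p,q$ are chosen independently and uniformly among the primes not exceeding $2^j$.

**(S)** *Ultimate hardness of factorials* [18]. There are no constant $c$ and nonzero integers $u_K$ such that $\tau(u_K\,K!)\le(\log K)^c$ for all large $K$.

**(T)** *The $\tau$-conjecture* ([18], and Problem 4 of [19]). There is a constant $c$ such that every nonzero $f\in\mathbf Z[y]$ has at most $(1+\tau(f))^c$ integer roots.

The letter $C$ denotes positive constants, not always the same. These constants, and those implied by the notation $O(\cdot)$, depend at most on $\Gamma$.

## 2. CHARACTERIZATIONS AND TESTS

For $n\ge1$ we consider the following problems.

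(I) Given a $Z$-tensor of a fixed order $m\ge3$ and dimension $n+1$, decide if it is a nonsingular $M$-tensor.

(II) Given a real matrix of order $2n+2$, decide if it is diagonally stable.

(III) Given real symmetric matrices $L_0,\dots,L_n$ of order $2n+1$, decide if $L(x):=L_0+\sum_jx_jL_j$ is positive semidefinite for some $x\in\mathbf R^n$.

We first characterize the answers on three simple families.

**Proposition 2.1.** *Let $a_1,\dots,a_n>0$, $y,h\in\mathbf R$ and $z_1,\dots,z_n\in\mathbf C$.*

(i) *Let $\mathcal M(a,y)$ be the $Z$-tensor with indices $0,\dots,n$, and with one entry for each monomial, given by*
$$(\mathcal Mx^{m-1})_0=y\,x_0^{m-1}-x_0^{m-2}\sum_{j=1}^nx_j,\qquad(\mathcal Mx^{m-1})_j=x_j^{m-1}-a_jx_0^2x_j^{m-3}\quad(j\ge1).$$
*It is a nonsingular $M$-tensor if and only if*
$$\sqrt{a_1}+\dots+\sqrt{a_n}<y.\tag{2.1}$$

(ii) *Let $B=(b_{jk})_{0\le j,k\le n}$ have $b_{00}=h$, $b_{0j}=-1$, $b_{j0}=-z_j$, $b_{jj}=1$ for $j\ge1$, and zeros elsewhere. The real matrix*
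$$A=\begin{pmatrix}\operatorname{Re}B&-\operatorname{Im}B\\ \operatorname{Im}B&\operatorname{Re}B\end{pmatrix}$$
*is diagonally stable if and only if*
$$\frac12\sum_{j=1}^n\bigl(|z_j|+\operatorname{Re}z_j\bigr)<h.\tag{2.2}$$

(iii) *Let $L(x)$ be block diagonal, with the blocks $\begin{pmatrix}1&x_j\\x_j&a_j\end{pmatrix}$ $(1\le j\le n)$ and the scalar block $\sum_jx_j-y$. Then $L(x)$ is positive semidefinite for some $x$ if and only if (2.1) fails.*

*Proof.* (i) By homogeneity we can take $x_0=1$. For $x>0$, the inequalities $\mathcal Mx^{m-1}>0$ then say that $\sum_{j\ge1}x_j<y$ and $x_j>\sqrt{a_j}$ for all $j\ge1$. They can be satisfied if and only if (2.1) holds.

(ii) The orthogonal matrix $J=\begin{pmatrix}0&-I\\I&0\end{pmatrix}$ commutes with $A$ and with $A^T$. Hence, if $DA+A^TD$ is positive definite for $D=\operatorname{diag}(D_1,D_2)$, it is also positive definite when $D$ is replaced by $J^TDJ=\operatorname{diag}(D_2,D_1)$. Adding the two choices, we can assume that $D=\operatorname{diag}(\Delta,\Delta)$. After scaling, $\Delta=\operatorname{diag}(1,d_1,\dots,d_n)$ with $d_j>0$.

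For such a $D$, the matrix $DA+A^TD$ is the real representation of the Hermitian matrix $\Delta B+B^*\Delta$. Taking the Schur complement of its block $\operatorname{diag}(2d_1,\dots,2d_n)$, we see that it is positive definite if and only if
$$2h>\sum_{j=1}^n\frac{|1+d_jz_j|^2}{2d_j}=\sum_{j=1}^n\left(\frac{d_j^{-1}+d_j|z_j|^2}{2}+\operatorname{Re}z_j\right).$$
The infimum of the right-hand side over $d_1,\dots,d_n>0$ is $\sum_j(|z_j|+\operatorname{Re}z_j)$, and (2.2) follows.

(iii) The conditions are $x_j^2\le a_j$ for all $j$ and $\sum_jx_j\ge y$. $\square$

The next lemma expresses a classical principle: a test must evaluate a polynomial vanishing on the boundary of the set that it recognizes (cf. [8], [10], [12]). The removal of constants follows Chapter 7 of [6]. We call a point a *frontier point* of $\mathcal C$ in $\mathcal U$ if each of its neighborhoods contains rational points of $\mathcal C$ and rational points of $\mathcal U\setminus\mathcal C$.

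**Lemma 2.2.** *Let $\mathcal C$ have a criterion of cost $T\ge1$ in $\mathcal U\subseteq\mathbf R^v$. Let $\Phi:\mathbf R^w\to\mathbf R^v$ be a polynomial map with integer coefficients that sends a nonempty open set to frontier points of $\mathcal C$. Then there is a nonzero integer polynomial $f$ such that $f\circ\Phi=0$ identically and $\tau(f)\le CT$.*

*Proof.* There are finitely many nonzero polynomials $F$ in $X=(X_1,\dots,X_v)$ with $\tau_\Gamma(F)\le T$. Assume that $F\circ\Phi\ne0$ for all of them. Then the given open set contains a point $u$ with $F(\Phi(u))\neq0$ for all these $F$. All their signs are constant near $\Phi(u)$, which is impossible at a frontier point. So $F\circ\Phi=0$ for one such $F$.

It remains to remove the constants. Write $\mathbf Q(\Gamma)=\mathbf Q(\xi,\theta)$, where $\xi=(\xi_1,\dots,\xi_r)$ is algebraically independent and $\theta$ has degree $d$ over $\mathbf Q(\xi)$. Multiplying $\theta$ by a nonzero element of $\mathbf Z[\xi]$, we can assume that its monic minimal polynomial has coefficients in $\mathbf Z[\xi]$. Then $R:=\mathbf Z[\xi,\theta]$ is a free $\mathbf Z[\xi]$-module with basis $1,\theta,\dots,\theta^{d-1}$.

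Each element of $\Gamma$ is a quotient of elements of $R$. Keeping numerators and denominators separate, we compute from $\xi$, $\theta$ and $X$, with $O(T)$ operations, a polynomial $\lambda F\in R[X]$, where $\lambda$ is a nonzero real number. Write
$$\lambda F=\sum_{l=0}^{d-1}\theta^lF_l(\xi,X),$$
where each $F_l$ is an integer polynomial in $r+v$ indeterminates. An operation in $R[X]$ amounts to a bounded number of operations on the $d$ coordinates, and so $\tau(F_l)=O(T)$.

Since $\Phi$ has integer coefficients, $F\circ\Phi=0$ implies that $F_l(\xi,\Phi(u))=0$ for every $l$. By algebraic independence, this is an identity in the indeterminates $\xi$ and $u$. Choose $l$ with $F_l\ne0$. We can replace $\xi_1,\dots,\xi_r$ by positive integers not exceeding $1+\deg F_l$ so that the resulting polynomial $f(X)$ is nonzero. Each of these integers costs $O(T)$ operations, and $f\circ\Phi=0$. $\square$

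For $b=(b_1,\dots,b_n)$ and $S\subseteq\{1,\dots,n\}$, let $b(S):=\sum_{j\in S}b_j$. We define $\sigma(n)$ as the least value of $\tau(g)$ among the nonzero polynomials $g\in\mathbf Z[b_1,\dots,b_n,y]$ such that
$$g(b,b(S))=0\quad\text{for all }b\in\mathbf R^n\text{ and all }S\subseteq\{1,\dots,n\}.\tag{2.3}$$
For generic $b$, the polynomial $g(b,\cdot)$ is nonzero and has $2^n$ distinct roots. Hence $\sigma(n)\ge n$.

The following result needs no unproved hypothesis.

**Theorem 2.3.** *If one of the problems* (I), (II), (III) *has a criterion of cost $T$ for a given $n$, then*
$$\sigma(n)\le Cn(T+n).$$

*Proof.* Let us first consider (I) and (III). The entries in parts (i) and (iii) of Proposition 2.1 are computed from $(a,y)$ with $O(n)$ operations. So the set (2.1) has a criterion of cost $T+O(n)$ in $\{(a,y):a>0\}$. The map
$$\Phi(b):=(b_1^2,\dots,b_n^2,\ b_1+\dots+b_n)\tag{2.4}$$
sends the open set $b>0$ to frontier points. Let $f$ be given by Lemma 2.2, and put
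$$g(b,y):=f(b_1^2,\dots,b_n^2,\ 2y-b_1-\dots-b_n).\tag{2.5}$$
The image of this substitution contains an open set, and so $g\ne0$.

Given $b$ and $S$, let $b'_j:=b_j$ for $j\in S$ and $b'_j:=-b_j$ otherwise. Then $g(b,b(S))=f(\Phi(b'))$. This is zero, because $f\circ\Phi=0$ is a polynomial identity and holds whatever the signs of the $b'_j$. Thus (2.3) holds, and $\tau(g)=O(T+n)$.

Let us now consider (II). As before, the set (2.2) has a criterion of cost $T+O(n)$ in the variables $\operatorname{Re}z_j$, $\operatorname{Im}z_j$ and $h$. Substitute
$$\operatorname{Re}z_j=c_j(1-t_j^2),\qquad\operatorname{Im}z_j=2c_jt_j.\tag{2.6}$$
If $c_j>0$, then $|z_j|=c_j(1+t_j^2)$, and so $(|z_j|+\operatorname{Re}z_j)/2=c_j$. Therefore (2.6), together with $h=\sum_jc_j$, sends the open set $c>0$ to frontier points.

Let $f$ be given by Lemma 2.2, and let $G(c,t,h)$ be the result of substituting (2.6) in $f$. The image of (2.6) contains an open set. Hence $G\ne0$, $\tau(G)=O(T+n)$ and $G(c,t,\sum_jc_j)=0$ identically.

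If $t_j\ne0$, the values in (2.6) do not change when $(c_j,t_j)$ is replaced by $(-c_jt_j^2,-1/t_j)$. Making this replacement for all $j\notin S$, we obtain $G(c,t,h)=0$ for
$$h=\sum_{j\in S}c_j-\sum_{j\notin S}c_jt_j^2=\sum_{j\in S}(1+t_j^2)c_j-\sum_{j=1}^nt_j^2c_j.\tag{2.7}$$

Fix positive integers $t_j\le1+\deg G$ such that $G(\cdot,t,\cdot)\ne0$. Let $\omega:=\prod_k(1+t_k^2)$ and $\omega_j:=\prod_{k\ne j}(1+t_k^2)$. Define $g(b,y)$ from $G$ by the invertible linear substitution
$$c_j=\omega_jb_j,\qquad h=\omega y-\sum_{j=1}^nt_j^2\omega_jb_j.$$
Then $g\ne0$, and $y=b(S)$ gives exactly the value (2.7). So (2.3) holds. Each $t_j$ costs $O(T+n)$ operations and the substitution costs $O(n^2)$, which proves the bound. $\square$

## 3. COMPUTATIONAL COST

We now turn a polynomial satisfying (2.3) into the objects that appear in (S) and (T). The obvious choice $b_j=2^{j-1}$ cannot be used, since it could make $g(b,\cdot)$ identically zero. We choose $b$ in a large grid instead.

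**Theorem 3.1.** (i) *For each $k\ge1$ there is a nonzero integer $A_k$, divisible by $(2^k)!$, such that $\tau(A_k)\le Ck\,\sigma(2k+2)$.*

(ii) *For each $n\ge1$ there is a nonzero $f\in\mathbf Z[y]$ with at least $2^n$ distinct integer roots such that $\tau(f)\le Cn\,\sigma(n)$.*

*Proof.* (i) Let $n:=2k+2$ and $s:=\sigma(n)\ge n$. Let $g\ne0$ satisfy (2.3) with $\tau(g)=s$. Choose $b_1,\dots,b_n,y$ independently and uniformly in $\{1,\dots,W\}$, where $W:=4^s$. The probability that $g(b,y)=0$ is at most $2^s/W\le1/16$.

Fix a prime $p\le2^k$. If $y\equiv b(S)\pmod p$ for some $S$, then
$$g(b,y)\equiv g(b,b(S))=0\pmod p.$$

Suppose for a moment that the residues of $(b,y)$ modulo $p$ are exactly uniform. For $S\ne S'$, the linear forms $y-b(S)$ and $y-b(S')$ are linearly independent modulo $p$. So the $2^n$ events $y\equiv b(S)$ are pairwise independent, and each has probability $1/p$. The number of them that occur has mean $2^n/p$ and variance at most $2^n/p$. By Chebyshev's inequality, the probability that none occurs is at most $p/2^n$.

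The actual distribution of the residues is within total variation distance $(n+1)p/W$ of the uniform one. Summing over the primes $p\le2^k$, the probability that some of them does not divide $g(b,y)$ is at most
$$4^k\left(\frac1{2^n}+\frac{n+1}{W}\right)=\frac14+\frac{2^n(n+1)}{4W}\le\frac12.$$

Consequently, for some point of the grid, $A:=g(b,y)$ is nonzero and divisible by every prime $p\le2^k$. It satisfies $\tau(A)\le s+4s(n+1)$. The exponent of each prime in $(2^k)!$ is less than $2^k$. So we can take $A_k:=A^{2^k}$, which requires $k$ further multiplications.

(ii) Let $s:=\sigma(n)$, and let $g\ne0$ satisfy (2.3) with $\tau(g)=s$. Regard $g$ as a polynomial in $y$, and multiply one of its nonzero coefficients by all the differences $b(S)-b(S')$ with $S\ne S'$. The product is a nonzero polynomial in $b$ of degree less than $2^s+4^n\le2^{2s+1}$. It is therefore nonzero at some $b\in\{1,\dots,2^{2s+1}\}^n$.

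For this $b$, the polynomial $f:=g(b,\cdot)$ is nonzero and vanishes at the $2^n$ distinct integers $b(S)$. Moreover, $\tau(f)\le s+n(4s+2)$. $\square$

A multiple of a factorial may also be divisible by many larger primes, and so it need not split a given product $pq$. The following lemma, in the spirit of [13], avoids this difficulty by choosing the size of the primes.

**Lemma 3.2.** *For all sufficiently large $k$, if a nonzero integer $A$ is divisible by every prime not exceeding $2^k$, then there is $j>k$ with the following property. When $p,q$ are chosen independently and uniformly among the primes not exceeding $2^j$, the number $\gcd(A,pq)$ is prime with probability at least $1/4$.*

*Proof.* Let $\varphi(j)$ be the proportion of primes not exceeding $2^j$ that divide $A$. Then $\varphi(k)=1$, and $\varphi(j)\to0$ because $A\ne0$. Let $j>k$ be the first index with $\varphi(j)\le1/2$.

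By the prime number theorem, for large $k$ there are at most three times as many primes up to $2^j$ as up to $2^{j-1}$. Hence $\varphi(j)\ge\varphi(j-1)/3>1/6$. Exactly one of $p,q$ divides $A$ with probability
$$2\varphi(j)(1-\varphi(j))\ge\frac5{18}>\frac14,$$
and in that case $\gcd(A,pq)$ is that prime. $\square$

We can now prove the main result.

**Theorem 3.3.** *Suppose that one of the problems* (I), (II), (III) *has, for every $n$, a criterion of cost $T(n)$ or an exact test using at most $T(n)$ elementary operations.*

(i) *If* (F) *or* (S) *holds, then $T(n)$ is not bounded by any polynomial in $n$.*

(ii) *If* (T) *holds, then there is $\gamma>0$ such that $T(n)\ge2^{\gamma n}$ for all large $n$.*

*Proof.* Since a test gives a criterion of at most four times its cost, it is sufficient to consider criteria.

(i) Assume that $T(n)$ is bounded by a polynomial. By Theorems 2.3 and 3.1(i), there is $c$ such that $\tau(A_k)\le k^c$ for all large $k$.

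Given $K$, let $k:=\lceil\log_2K\rceil$. Then $A_k$ is a nonzero multiple of $K!$ whose cost is polynomial in $\log K$. Thus (S) fails.

Next, for each large $k$, let $j>k$ be the index given by Lemma 3.2 for $A_k$. Consider the circuit that receives $N=pq$, runs a shortest program for $A_k$ modulo $N$, and returns the greatest common divisor of the result and $N$. It performs at most $k^c\le j^c$ modular operations and one Euclidean algorithm, on integers of $O(j)$ bits. Its size is therefore bounded by a fixed polynomial in $j$, and it finds a prime factor with probability at least $1/4$. Since $j>k$, this happens for infinitely many $j$. Thus (F) fails.

(ii) By (T) and Theorems 3.1(ii) and 2.3,
$$2^n\le\bigl(1+Cn^2(T(n)+n)\bigr)^c,$$
and any $\gamma$ with $0<\gamma<1/c$ can be taken. $\square$

Observe that the circuit in the proof does not simulate any comparison made by the test. It evaluates a single program without branches, and this can be done modulo $N$.

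Let $\mathrm P_{\mathbf R}$ and $\mathrm{NP}_{\mathbf R}$ be the classes defined in [6] for machines over the ordered field of real numbers. Each machine may use finitely many arbitrary real constants.

**Corollary 3.4.** *If any one of* (F), (S), (T) *holds, then semidefinite feasibility does not belong to $\mathrm P_{\mathbf R}$, and*
$$\mathrm P_{\mathbf R}\ne\mathrm{NP}_{\mathbf R}\cap\mathrm{coNP}_{\mathbf R}.$$
*In particular, $\mathrm P_{\mathbf R}\ne\mathrm{NP}_{\mathbf R}$ under any one of these hypotheses.*

*Proof.* A machine running in polynomial time provides tests of polynomial cost, with $\Gamma$ equal to its set of constants. So the first assertion follows from Theorem 3.3.

The proof of that theorem for (III) only uses a criterion for the set $\{(a,y):a>0,\ \sum_j\sqrt{a_j}<y\}$. Hence this set is not in $\mathrm P_{\mathbf R}$ either. On the other hand, the condition $a>0$ can be checked directly. When it holds, the numbers $b_j\ge0$ with $b_j^2=a_j$ certify both membership and nonmembership. $\square$

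## 4. STABLE TESTS AND DENSE TENSORS

In numerical work a test is only expected to be correct for slightly perturbed data. We say that a test for (I) has *backward error* $\varepsilon$ if, for each rational input, its answer is correct for some tensor obtained by multiplying the entries by factors in $[1-\varepsilon,1+\varepsilon]$.

For integer data, Tiwari [20] used Newton's method to decide (2.1) with a number of operations polynomial in the total number of digits. So a dependence on the accuracy or on the size of the data can make a great difference. The next result shows that a test for (I) must depend on the accuracy unless its cost is of order at least $\sigma(n)$. It needs no unproved hypothesis.

**Theorem 4.1.** *Let $\Gamma$ be empty and $0<\varepsilon\le1/10$. If a deterministic test for* (I) *has backward error $\varepsilon$ and uses at most $T$ elementary operations, then*
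$$C(T+n)\ge\min\{\sigma(n),\ \log_2\log_2(1/\varepsilon)\}.$$

*Proof.* Let $s:=4T+n+2$. The answer for $\mathcal M(a,y)$ depends only on the signs of the nonzero polynomials $f(a,y)$ with $\tau(f)\le s$. Each step of a program selects one of three operations and two among at most $2s$ operands. So there are at most $(12s^2)^s$ such polynomials.

Let $\Phi$ be given by (2.4). If $f\circ\Phi=0$ for one of them, then (2.5) gives $\sigma(n)=O(s)$, and the result follows.

Otherwise, the product of all the $f\circ\Phi$ is nonzero and has degree less than $W:=2^{s+1}(12s^2)^s+1$. Choose $b\in\{1,\dots,W\}^n$ at which it does not vanish, and let $a_j:=b_j^2$ and $y_0:=\sum_jb_j$. Each $f(a,y_0)$ is a nonzero integer. For $|y-y_0|\le1$, the bounds on the degree and the coefficients of $f$ give
$$\left|\frac{\partial f}{\partial y}(a,y)\right|\le\Lambda:=2^s\,2^{2^s}(nW^2+1)^{2^s}.$$
Hence all the signs coincide at the two rational inputs $y=y_0\pm1/(2\Lambda)$, and the test gives the same answer for both.

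By the proof of Proposition 2.1(i), an allowed perturbation of the entries multiplies the threshold for $y$ by a factor between $\kappa^{-1}$ and $\kappa$, where
$$\kappa:=\left(\frac{1+\varepsilon}{1-\varepsilon}\right)^{3/2}\le1+4\varepsilon.$$
So the test must accept if $y>(1+4\varepsilon)y_0$ and must reject if $y<(1-4\varepsilon)y_0$. It follows that $4\varepsilon y_0\ge1/(2\Lambda)$. Therefore $1/\varepsilon\le8nW\Lambda\le2^{2^{O(s)}}$, as required. $\square$

The tensors of Proposition 2.1 are very sparse, and one might hope that dense ones are easier. However, even a criterion valid only near one dense tensor with zero row sums would give information about arbitrary systems of quadratic equations. Let $e:=(1,\dots,1)^T$.

**Theorem 4.2.** *Let $\mathcal M_0$ be a tensor of order three and dimension $n\ge2$, with negative off-diagonal entries and $\mathcal M_0e^2=0$. Let $\mathcal U\subseteq\mathbf R^{n^3}$ be an open set of $Z$-tensors containing $\mathcal M_0$. Suppose that the nonsingular $M$-tensors have a criterion of cost $T\ge1$ in $\mathcal U$. Then there is a nonzero integer polynomial $f$ in the $n^3$ entries, with $\tau(f)\le CT$, that has the following property: over every field, $f(\mathcal A)=0$ whenever $\mathcal Ax^2=0$ has a solution with $x_1=1$.*

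*Proof.* Put $x_1:=1$, and take as parameters $x_2,\dots,x_n$ and the entries $m_{ijk}$ with $(j,k)\ne(1,1)$. Let $\Phi$ complete the tensor by
$$m_{i11}:=-\sum_{(j,k)\ne(1,1)}m_{ijk}x_jx_k,\qquad i=1,\dots,n.$$
Over any field, the image of $\Phi$ consists exactly of the tensors having a zero with $x_1=1$.

For real parameters close to those of $(\mathcal M_0,e)$, we obtain $\mathcal M\in\mathcal U$ and $x>0$ with $\mathcal Mx^2=0$. Change the diagonal slightly and then approximate the entries by rationals. This gives, arbitrarily close to $\mathcal M$, rational tensors $\mathcal M_+,\mathcal M_-\in\mathcal U$ with $\mathcal M_+x^2>0$ and $\mathcal M_-x^2<0$.

The first one is a nonsingular $M$-tensor. For the second one, any $u>0$ can be scaled so that $u\ge x$ and $u_i=x_i$ for some $i$. The signs of the entries then give $(\mathcal M_-u^2)_i\le(\mathcal M_-x^2)_i<0$, so $\mathcal M_-$ is not a nonsingular $M$-tensor.

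Thus $\mathcal M$ is a frontier point, and Lemma 2.2 provides $f$ with $f\circ\Phi=0$. This identity has integer coefficients, and so it holds over every field. $\square$

At most $2^{\tau(f)}$ primes divide all the coefficients of $f$. For every other prime $p\ge2^{\tau(f)+1}$, the polynomial $f$ is nonzero on at least half of the tensors over the field with $p$ elements. Hence a local criterion of polynomial cost would efficiently distinguish solvable systems of $n$ quadratic equations in $n-1$ unknowns over these fields from random systems. We know of no method that does this. The presumed difficulty of the analogous task over small fields is used in cryptography [4].

We finish with an example that shows the difference between matrices and tensors, and also the limits of our argument.

**Example 4.3.** For $a_1,a_2>0$, the $Z$-matrix
$$\begin{pmatrix}y&-1&-1\\-a_1&1&0\\-a_2&0&1\end{pmatrix}$$
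is a nonsingular $M$-matrix if and only if $y-a_1-a_2>0$. The condition for the analogous matrix of order $n+1$ is still a single linear inequality. In contrast, $\mathcal M(a_1,a_2,y)$ is a nonsingular $M$-tensor if and only if
$$y>0,\qquad y^2-a_1-a_2>0,\qquad(y^2-a_1-a_2)^2-4a_1a_2>0.$$
For $a_j=b_j^2$ with $b_j>0$, the last polynomial becomes
$$(y-b_1-b_2)(y-b_1+b_2)(y+b_1-b_2)(y+b_1+b_2).$$
Only the first factor vanishes on the boundary of the class, but no polynomial in the entries can contain it without the other three. For $n$ parameters there are $2^n$ such factors.

If root extraction were allowed, then (2.1) and (2.2) could be checked with $O(n)$ operations. Our results do not decide whether the general problems (I), (II) and (III) have tests of polynomial cost in that larger model.
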